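# A Statistical–Computational Gap for Density Estimation in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ univariate Gaussians can be learned to total variation distance $\varepsilon$ in polynomial time from $\tilde O(k/\varepsilon^2)$ samples. In the plane, the same number of samples suffices when time is unlimited. We show that, under a cryptographic assumption, it does not suffice in polynomial time. For every polynomial-time learner for mixtures of $k$ bivariate Gaussians and every $\alpha>0$, there is a $c>0$ such that the learner needs $k^{1+c}/\varepsilon^2$ samples at accuracy $\varepsilon=k^{-\alpha}$. The learner may be improper, and its samples are uncorrupted. The same bound holds for mixtures of low-degree polynomial densities on rectangles, so the main theorem of Chan, Diakonikolas, Servedio and Sun has no two-dimensional analogue.

We assume that some exponentially secure pseudorandom function has constant-depth circuits with linearly many modular gates, as conjectured by Boneh, Ishai, Passelègue, Sahai and Wu. We also prove an unconditional gap for low-degree estimators. Both results follow from one construction, which hides a pseudorandom pattern on $k^{1+c}$ cells inside a mixture of only $k$ Gaussians.

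## 1 Introduction

Computational obstacles to density estimation are usually attributed to high dimension. On the line, a single technique, piecewise polynomial approximation, gives fast algorithms with nearly optimal sample complexity for a long list of classes. Mixtures cost nothing extra: a mixture of $k$ densities with $t$ pieces each has at most $kt$ pieces.

In the plane, $k$ overlapping pieces can cut one another into about $k^2$ regions, while the number of parameters stays linear in $k$. One might hope that a better algorithm recovers the linear sample bound. This paper gives evidence that none does, even for Gaussian components.

### 1.1 Related work.

Our starting point is the following result of Chan, Diakonikolas, Servedio and Sun.

**Theorem 1 ([CDSS14]).** *Let $p$ be a mixture of $k$ univariate densities, each $\varepsilon$-close to a density with $t$ polynomial pieces of degree $d$. Then $p$ can be learned to accuracy $O(\varepsilon)$ in polynomial time from $\tilde O(kt(d+1)/\varepsilon^2)$ samples. In particular, $\tilde O(k/\varepsilon^2)$ samples and polynomial time suffice for mixtures of $k$ univariate Gaussians.*

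The running time was made nearly linear in [ADLS17], and the method was recently extended to Hellinger distance [CL26]. In every fixed dimension, histograms on $k$ disjoint axis-parallel boxes can be learned in nearly linear time from $\tilde O(k/\varepsilon^2)$ samples [DLS18]. Mixtures of $k$ Gaussians in fixed dimension also have sample complexity $\tilde\Theta(k/\varepsilon^2)$, but the estimator that proves this takes exponential time [ABH+20].

The known hardness results for improper density estimation of Gaussian mixtures need growing dimension. This is true of the statistical query bounds [DKS17] and of the reductions from lattice problems [BRST21, GVV22]. Low-degree bounds for the different task of clustering have recently been pushed to smaller dimension [CV26]. We know of no earlier computational lower bound for improper density estimation of Gaussian mixtures in any constant dimension.

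Pseudorandom functions were first used against distribution learning in [KMR+94]. Cryptographic gaps in sample complexity go back to [DGR99]. In both works the hard class is defined in terms of circuits or built from the cryptographic primitive. Here it is a standard statistical model.

### 1.2 Our main result.

**Theorem 2.** [Informal statement; see Theorem 14] *Suppose that some exponentially secure pseudorandom function has constant-depth circuits with linearly many modular gates. Fix $\alpha>0$ and a polynomial-time learner for mixtures of $k$ Gaussians in $\mathbb R^2$. Then for some $c>0$ and all large $k$, the learner uses more than $k^{1+c}/\varepsilon^2$ samples at accuracy $\varepsilon=k^{-\alpha}$.*

The bound can also be written $k/\varepsilon^{2+c/\alpha}$. An efficient learner must therefore give up either the linear dependence on $k$ or the quadratic dependence on $1/\varepsilon$.

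The hard instances are very regular. Means and standard deviations are $\tilde O(k)$, every standard deviation is at least $1/10$, and the target is within $o(1)$ of one known Gaussian.

The result has three limitations. The assumption is a published conjecture [BIP+18], but we do not know how to derive it from LWE or LPN. The exponent $c$ is small and depends on the learner's running time. Finally, we do not exclude quasi-polynomial time.

### 1.3 Applications of Theorem 2.

The lower bound passes to every fixed dimension above two and to mixtures of polynomial densities on rectangles (Corollary 15). The latter class is the direct planar counterpart of the class in Theorem 1.

The construction also gives a statement with no assumption. For a mean-square version of the problem, estimators of degree $(\log k)^{1.1}$ in the samples need more than $\tilde O(k/\varepsilon^2)$ samples (Theorem 16).

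| Class | Time | Samples | Reference |
|---|---|---|---|
| $k$ Gaussians in $\mathbb R$ | polynomial | $\tilde O(k/\varepsilon^2)$ | [CDSS14] |
| $k$-histograms in $\mathbb R^2$ | polynomial | $\tilde O(k/\varepsilon^2)$ | [DLS18] |
| $k$ Gaussians in $\mathbb R^2$ | exponential | $\tilde O(k/\varepsilon^2)$ | [ABH+20] |
| $k$ Gaussians in $\mathbb R^2$ | polynomial | $>k^{1+c}/\varepsilon^2$ (†) | Theorem 14 |
| $k$ overlapping pieces of degree $O(\log k)$ in $\mathbb R^2$ | polynomial | $>k^{1+c}/\varepsilon^2$ (†) | Corollary 15 |

*Table 1. Bounds marked (†) hold under Assumption A of Section 2, at $\varepsilon=k^{-\alpha}$.*

### 1.4 Our Approach and Techniques.

Consider a pattern on an $m\times m$ grid. In general it takes about $m^2$ Gaussians to draw. A plane wave takes only about $m$ long, thin Gaussians, and an isolated spike takes one. So a pattern made of a few plane waves, corrected on a small fraction of the grid, needs far fewer than $m^2$ components.

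We show that such a pattern can be pseudorandom. The waves add up to something very large on a small hidden set, and the spikes cancel it there. What remains looks like $m^2$ independent bits. An efficient learner must then use as many samples as it would for a random pattern. Otherwise it would distinguish pseudorandom truth tables from random ones, in the manner of a natural proof [RR97].

The construction has three steps.

1. A shallow circuit with few gates agrees with a polynomial of small degree outside an exponentially small fraction of the Boolean cube. This step builds on the probabilistic polynomials of Alman and Williams [AW15]. Their non-rigidity theorem for Hadamard matrices [AW17] suggested that a low-degree part plus a sparse part could look random.
2. We map the grid into the cube by trigonometric polynomials, so that low-degree monomials become short sums of plane waves.
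3. A broad background Gaussian absorbs all negative coefficients, which leaves a true mixture.

**Structure of this paper:** Section 2 states the model and the assumptions. Section 3 proves the main theorem, and Section 4 derives the applications. Three auxiliary lemmas are proved in Appendix A.

## 2 Preliminaries

Logarithms are to base 2, and $e(x)=\exp(2\pi i x)$. Asymptotics are as $k\to\infty$ with $\alpha$ fixed. For functions on $\mathbb R^j$, we write $f\approx f'$ if $\|f-f'\|_1=k^{-\omega(1)}$.

**Learners.** A *polynomial-time learner* receives $k$, $\varepsilon$ and $N=N(k,\varepsilon)$ samples from a mixture $p$ of at most $k$ Gaussians. It runs in time $\mathrm{poly}(k,1/\varepsilon)$ in the bit model. With probability at least $9/10$ it outputs a distribution $h$ with $d_{TV}(p,h)\le\varepsilon$. We ask only that the $h$-probability of a unit square can be estimated to inverse-polynomial accuracy in polynomial time. A sampler for $h$ is enough.

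**Circuits.** A *$q$-gate* maps bits $y_1,y_2,\dots$ to $f(\sum_i c_iy_i \bmod q)$, where $c_i\in\mathbb Z_q$ and $f:\mathbb Z_q\to\{0,1\}$ are arbitrary. A *$q$-circuit* consists of such gates. Its *size* is the number of inputs plus the number of gates; wires are not counted. For large $q$, majority gates are $q$-gates.

A random function $F:\{0,1\}^n\to\{0,1\}$ is *$S$-secure* if, for some $\beta\in[1/3,1/2]$, no oracle circuit of size $S$ distinguishes it with advantage $1/2$ from a function with independent Bernoulli$(\beta)$ values.

**Assumption A.** *There are constants $\ell,q$ and $\delta>0$ such that, for all large $n$, some $2^{\delta n}$-secure function is computed by $q$-circuits of depth $\ell$ and size $O(n)$.*

The strong pseudorandom function candidate of [BIP+18] encodes its input linearly modulo 3, writes the result in binary, multiplies by a secret matrix modulo 2, and sums the resulting bits modulo 3. All widths are linear, and the conjectured security is exponential. The indicator that its output is zero would give Assumption A with $\ell=3$, $q=6$ and $\beta=1/3$.

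A weaker assumption already excludes $\tilde O(k/\varepsilon^2)$ samples.

**Assumption B.** *There is a constant $\ell$ such that, for every $C$ and all large $n$, some $2^{Cn}$-secure function is computed by $q$-circuits of depth $\ell$ and size at most $n^{1+2^{-\ell}}$, with $q=n^{O(1)}$.*

A second candidate for Assumption B is the rounded subset product of [BPR12] in $\mathbb Z_p[X]/(X^\nu+1)$, used with a small prime $p\equiv1 \pmod{2\nu}$ as in [BBL+14]. Each of its $\nu$ Chinese remainder coordinates is a function of a linear form modulo $p-1$. One rounded coefficient is therefore a $p(p-1)$-circuit of depth 2 and size $O(n+\nu\log p)$. Security $2^{\nu^{0.9}}$ at $\nu=\Theta(n^{1.2})$ would suffice. The reduction from Ring-LWE in [BPR12] does not cover moduli this small.

**Definition 3.** The *height* of a polynomial is its largest absolute value on the Boolean cube. A *$(D,L)$-approximator* for $F$ is a random real multilinear polynomial $P$ that always has degree at most $D$ and height at most $2^D$, and satisfies $\Pr[P(u)\ne F(u)]\le2^{-L}$ for every $u$.

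**Fano's inequality.** We use the following standard form.

**Fact 4.** *Let $(b,X)$ be jointly distributed, and let $A_x$ be sets with $\Pr[b\in A_x]\le p$ for every fixed $x$. Then $\Pr[b\in A_X]\le (I(b;X)+\ln2)/\ln(1/p)$.*

### 2.1 Discretizing Gaussian convolutions.

From now on,
$$n=\lceil 6\log k\rceil,\qquad \varepsilon=k^{-\alpha},\qquad \sigma=1/10,$$
and $g_r$ is the density of $N(0,r^2I)$ on $\mathbb R^2$. The next two lemmas are standard; the second is the moment matching argument used in [GV01].

**Lemma 5.** *Let $r\ge\sigma$ and $y\in\mathbb R^2$. Let $\Psi_\omega$ be the convolution of $v\mapsto g_r(v-y)e(\omega\cdot v)$ with $g_\sigma$. Then $\|\Psi_\omega\|_1\le\exp(-\pi^2\sigma^2|\omega|^2)$. For every integer $j\ge1$ and every $\xi\in\mathbb R^2$,*
$$j^{-2}\sum_{v\in\mathbb Z^2/j}g_r(v-y)\,e(\xi\cdot v)\,g_\sigma(\cdot-v)=\sum_{l\in j\mathbb Z^2}\Psi_{\xi+l}.$$

**Lemma 6.** *Let $j\in\{1,2\}$ and $0<r\le M$. Let $\nu$ be a nonnegative measure of mass $O(1)$ on $[-M,M]^j$. There is a nonnegative measure $\nu'$ with $O((Mn/r)^j)$ atoms such that $\nu*N(0,r^2I)\approx\nu'*N(0,r^2I)$.*

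## 3 Main result: Hiding a pseudorandom function in a mixture of bivariate Gaussians

The core of the paper is the following unconditional theorem.

**Theorem 7.** *For every $\alpha>0$ there is an $\eta\in(0,1)$ such that the following holds for all large $k$. Let $200\log n\le L\le n$, and suppose that*
$$D:=\frac{\eta n}{\log(2n/L)}\ \ge\ L .$$
*Then there are an affine map $F\mapsto p_F$, from tables $F:\{0,1\}^n\to\{0,1\}$ to densities on $\mathbb R^2$, and a family of disjoint unit squares with the following properties. Write $\mu_F$ for the vector of $p_F$-probabilities of the squares.*

*(i) If $F$ has a $(D,L)$-approximator, then $p_F$ is within total variation distance $\varepsilon^2/k^3$ of a mixture of $k$ Gaussians.*

*(ii) Let $F$ have independent Bernoulli$(\beta)$ entries, where $\beta\in[1/3,1/2]$. Every estimator $\hat\mu$ that uses at most $k2^{L/6}/\varepsilon^2$ samples from $p_F$ satisfies $\Pr[\|\hat\mu-\mu_F\|_1\le5\varepsilon]=o(1)$.*

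Section 3.1 builds approximators for circuits. Section 3.2 defines $p_F$, and Sections 3.3 and 3.4 prove parts (i) and (ii). Section 3.5 deduces Theorem 2.

### 3.1 Approximators for circuits with few gates.

Approximating each gate separately would multiply the degrees of the layers, which is useless already at depth two. Instead we expand the current polynomial into characters and approximate each character as a whole. A product of many gates then costs a smaller error probability, and only the square root of its logarithm enters the degree.

**Lemma 8.** *Let $c\in\mathbb Z_q^W$, $b=\lceil\log q\rceil$, $\Lambda\ge1$ and $\Delta=\lceil2\sqrt{W(\Lambda+b)}\rceil$. There is a random complex polynomial of degree at most $b\Delta$ and height at most $\big(2^\Delta\binom{W+\Delta}{\Delta}\big)^b$ that, for each $y\in\{0,1\}^W$, equals $e(c\cdot y/q)$ with probability at least $1-2^{-\Lambda}$.*

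*Proof.* Choose $r_1,\dots,r_W\in\mathbb Z_q$ independently and uniformly. For $0\le j<b$, let $S_j$ be the sum over $i$ of the $j$-th binary digit of $(c_iy_i+r_i\bmod q)$. Then
$$e(c\cdot y/q)=e\Big(-\sum_i r_i/q\Big)\prod_{j<b}\zeta_j^{S_j},\qquad \zeta_j=e(2^j/q).$$
For fixed $r$, each $S_j$ is an affine function of $y$. For fixed $y$, it is binomial with $W$ trials and a mean $\bar S_j$ that does not depend on $y$.

Put $A_j=\max(0,\lceil\bar S_j-\Delta/2\rceil)$, and replace $\zeta_j^{S_j}$ by
$$\zeta_j^{A_j}\sum_{i=0}^{\Delta}(\zeta_j-1)^i\binom{S_j-A_j}{i}.$$
By the binomial theorem, this changes nothing when $0\le S_j-A_j\le\Delta$. By Hoeffding's inequality, that condition fails for some $j$ with probability at most $2b\exp(-\Delta^2/2W)\le2^{-\Lambda}$.

Finally, $|S_j-A_j|\le W$ on the whole cube. Each factor therefore has modulus at most $2^\Delta\sum_{i\le\Delta}\binom{W+i-1}{i}=2^\Delta\binom{W+\Delta}{\Delta}$. ∎

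**Proposition 9.** *Let $F$ be computed by a $q$-circuit of depth $\ell$ and size at most $W$. Let $1\le L\le W$ and $\kappa=\log(4qW/L)$. Then $F$ has a $(D',L)$-approximator with*
$$D'=O_\ell\big(\kappa^4\,W\,(L/W)^{2^{-\ell}}\big).$$

*Proof.* Let $y^{(j)}$ list the values of the inputs and of the gates of depth at most $j$. Every entry of $y^{(j)}$ is a $q$-gate applied to $y^{(j-1)}$. Put $D_i=C^2\kappa^3W(L/W)^{2^{-i}}$, where $C=C(\ell)$ is large. Note that $D_i\ge L$.

We construct, by induction on $i\le\ell$, a random complex polynomial in $y^{(\ell-i)}$. It has degree at most $D_i$ and height $2^{O_\ell(\kappa D_i)}$, and on each circuit input it differs from $F$ with probability at most $i2^{-L}/\ell$. For $i=0$, take the output variable.

Fix an outcome of stage $i<\ell$, in multilinear form. It has $2^{O(\kappa D_i)}$ monomials, because $W/D_i\le2^\kappa$. By Möbius inversion, each coefficient is at most $2^{D_i}$ times the height. Expand every gate in its Fourier series over $\mathbb Z_q$. Each monomial becomes a combination of at most $q^{D_i}$ characters $e(c\cdot y^{(\ell-i-1)}/q)$, with coefficients of modulus at most 1. In all there are $M=2^{O(\kappa D_i)}$ terms.

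Apply Lemma 8 to each term with $\Lambda=L+\log(\ell M)=O_\ell(\kappa D_i)$. By a union bound, the error probability grows by at most $2^{-L}/\ell$. The new degree is at most
$$b\Delta\le C\kappa^{3/2}\sqrt{WD_i}=D_{i+1}.$$
Since $\Delta\ge L$, each new term has height $2^{O(\kappa b\Delta)}$, so the whole polynomial has height $2^{O_\ell(\kappa D_{i+1})}$. This completes the induction. At $i=\ell$, take real parts. ∎

### 3.2 From tables to densities.

Set
$$m=\sqrt{k\,2^{L/5}},\quad s=\sqrt{m^2+\sigma^2},\quad a=\varepsilon2^{L/90},\quad \tau=\frac{\varepsilon^2}{k^4},\quad \lambda=\frac{L}{4(1+\alpha)n},\quad H=k^{\min(\alpha,1)/10}.$$
Let $Q$ be the least odd integer exceeding $C_1n^2/(\lambda L^2)$, where $C_1$ is a large absolute constant. Then $Q=O_\alpha((n/L)^3)$. As $n/D\le n/L$, we can choose $\eta$ so small that
$$2^L\le2^D\le(2eQn/D)^D\le H. \tag{1}$$
We will use the estimates
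$$k\le m^2\le k^{1.02},\qquad m^{10}\le2^n,\qquad aH^2\le k^{-0.7\alpha},\qquad \tau^{-\lambda}\le2^{L/4}. \tag{2}$$

Let $\mathcal Z=\mathbb Z^2\cap[-mn,mn]^2$ and $\mathcal Z_0=\mathbb Z^2\cap[-m/2,m/2]^2$. The squares in Theorem 7 are the unit squares centered at the points of $\mathcal Z_0$.

**Smooth digits.** Define
$$\varphi(\theta)=\Pr[\mathrm{Bin}(Q,\cos^2\pi\theta)>Q/2].$$
This is a trigonometric polynomial of degree at most $Q$, with values in $[0,1]$ and mean $1/2$. Hoeffding's inequality gives $\min(\varphi,1-\varphi)\le\exp(-Q\cos^2(2\pi\theta)/2)$. Hence
$$\int_0^1\min(\varphi,1-\varphi)^{x}\,d\theta=O\big((xQ)^{-1/2}\big)\qquad(0<x\le1). \tag{3}$$

Given $\omega_1,\dots,\omega_n\in[0,1)^2$ and $\psi_1,\dots,\psi_n\in[0,1)$, put $\theta_i(z)=\omega_i\cdot z+\psi_i \bmod 1$. For $z\in\mathbb Z^2$, let $w_z$ be the product distribution on $\{0,1\}^n$ whose $i$-th bit has mean $\varphi(\theta_i(z))$. Let $u_z$ be its most likely string, with ties broken lexicographically.

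**Lemma 10.** *The $\omega_i$ and $\psi_i$ can be chosen so that:*

*(a) $\sum_{z\in\mathcal Z}\sum_u w_z(u)^\lambda\le2^{L/4}|\mathcal Z|$;*

*(b) the set $G=\{z\in\mathcal Z_0: w_z(u_z)\ge2^{-L/100}\}$ has at least $m^2/2$ points;*

*(c) $\sum_{z\in\mathcal Z_0}\sum_{z'\in\mathcal Z\setminus\{z\}}w_{z'}(u_z)\le1/m$.*

*Proof.* Choose them independently and uniformly. Then $\theta(z)$ is uniform on the $n$-dimensional torus, and $\theta(z),\theta(z')$ are independent for $z\ne z'$.

By (3),
$$\mathbb E\sum_u w_z(u)^\lambda\le\big(1+O((\lambda Q)^{-1/2})\big)^n\le2^{L/8}.$$
So (a) fails with probability at most $2^{-L/8}$.

Also by (3), $\mathbb E[-\log w_z(u_z)]=O(n/\sqrt Q)\le L/10^4$. Each point of $\mathcal Z_0$ thus lies outside $G$ with probability at most $1/100$, and (b) fails with probability at most $1/10$.

By pairwise independence, the sum in (c) has expectation at most $|\mathcal Z_0||\mathcal Z|2^{-n}\le m^{-5}$. So (c) fails with probability $o(1)$. ∎

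Fix such a choice, which does not depend on $F$. Define
$$X_F(z)=\sum_uw_z(u)F(u),\qquad p_F=g_s+a\sum_{z\in\mathcal Z}g_m(z)X_F(z)\big(g_\sigma(\cdot-z)-g_s\big). \tag{4}$$
We have $0\le X_F\le1$, $\sum_zg_m(z)\le2$ and $a=o(1)$. So $p_F$ is a mixture of $|\mathcal Z|+1$ Gaussians, and it is affine in $F$.

### 3.3 Tables with approximators give small mixtures.

We first split $X_F$ into waves and spikes.

**Lemma 11.** *Suppose that $F$ has a $(D,L)$-approximator. There are a set $E\subseteq\mathcal Z$ with $|E|\le2^{-L/2}|\mathcal Z|$ and a function*
$$Y(z)=\sum_{j\le H}c_j\cos(2\pi\xi_j\cdot z+\chi_j),\qquad 0\le c_j\le H,\quad \xi_j\in[-\tfrac12,\tfrac12]^2,$$
*such that $|Y|\le H$ on $\mathbb Z^2$ and $|X_F-Y|\le2H\tau$ on $\mathcal Z\setminus E$.*

*Proof.* Let $P$ be the approximator. Put $B=\{u:P(u)\ne F(u)\}$ and $E=\{z\in\mathcal Z:w_z(B)>\tau\}$. Since $\lambda\le1$,
$$|E|\le\tau^{-\lambda}\sum_{z\in\mathcal Z}w_z(B)^\lambda\le\tau^{-\lambda}\sum_{z\in\mathcal Z}\sum_{u\in B}w_z(u)^\lambda.$$
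By (2) and Lemma 10(a), the expectation of the right side is at most $2^{L/4}\cdot2^{-L}\cdot2^{L/4}|\mathcal Z|$. Fix a $P$ for which $|E|\le2^{-L/2}|\mathcal Z|$.

Let $Y(z)=\sum_uw_z(u)P(u)$. Then $|Y|\le H$, and $|X_F(z)-Y(z)|\le2Hw_z(B)$.

By multilinearity, $Y(z)=\Phi(\theta(z))$, where $\Phi(\theta)=P(\varphi(\theta_1),\dots,\varphi(\theta_n))$. Each frequency of $\Phi$ has at most $D$ nonzero entries, all in $[-Q,Q]$. By (1), there are at most $H$ such frequencies. Each Fourier coefficient has modulus at most $\sup|\Phi|\le H$. Substitute $\theta=\theta(z)$, take real parts, and reduce the resulting frequencies modulo $\mathbb Z^2$. ∎

For a bounded function $f$ on $\mathbb Z^2$, write
$$\mathcal Sf=\sum_{z\in\mathbb Z^2}g_m(z)f(z)\,g_\sigma(\cdot-z).$$

**Lemma 12 (waves).** *For some $\delta_0=o(1)$, the function $a\,\mathcal SY+\delta_0g_s$ is $\approx$ a nonnegative combination of $O(Hmn^4)$ Gaussians.*

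*Proof.* Apply Lemma 5 to each term of $Y$, with lattice $\mathbb Z^2$, $r=m$ and $y=0$. The terms with $|l|_\infty>n$ have total norm at most $H^2\exp(-\Omega(n^2))$, so we discard them. At most $H(2n+1)^2$ terms remain. Each has the form
$$c\,\big[g_m(v)\cos(2\pi\omega\cdot v+\chi)\big]*g_\sigma,\qquad0\le c\le H.$$
Add $c\,g_s=c\,g_m*g_\sigma$ to each. After multiplication by $a$, the added weight is $\delta_0\le aH^2(2n+1)^2=o(1)$.

Rotate coordinates so that $\omega$ lies on the first axis. The term becomes
$$c\,\big(\nu*N(0,\sigma^2)\big)\otimes N(0,s^2),$$
where $\nu$ is $N(0,m^2)$ weighted by the nonnegative function $1+\cos(2\pi|\omega|v_1+\chi)$. Restricting $\nu$ to $[-mn,mn]$ loses mass $\exp(-\Omega(n^2))$. Lemma 6 then replaces it by $O(mn^2)$ atoms. Each atom gives one Gaussian, with standard deviations $\sigma$ and $s$. ∎

The spikes may have negative weight. To absorb them, we write the background with narrow Gaussians near $E$ and with wider ones elsewhere.

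**Lemma 13 (spikes).** *The function $\frac12g_s+a\,\mathcal S\big((X_F-Y)1_E\big)$ is $\approx$ a nonnegative combination of $O(m^22^{-L/4}n^6)$ Gaussians.*

*Proof.* Let $T=2^{L/8}$ and $m'=\sqrt{m^2-T^2}$. Let $U$ be the union of the squares of side $T$ centered at the points of $E$. Then
$$g_s=(g_{m'}1_{U^c})*g_{\sqrt{T^2+\sigma^2}}\;+\;(g_{m'}1_U)*g_T*g_\sigma.$$

In the first term, restrict $g_{m'}1_{U^c}$ to $[-mn,mn]^2$ and apply Lemma 6. This gives $O(m^2n^4/T^2)$ Gaussians with nonnegative weights.

In the second term, apply Lemma 5 for each $y\in U$, with lattice $\mathbb Z^2/n$, $r=T$ and $\xi=0$. The terms with $l\neq0$ have total norm $\exp(-\Omega(n^2))$. Hence
$$(g_{m'}1_U)*g_T*g_\sigma\approx\sum_{v\in\mathbb Z^2/n}\rho(v)\,g_\sigma(\cdot-v),\qquad \rho(v)=n^{-2}\int_Ug_{m'}(y)g_T(v-y)\,dy.$$
The points $v$ at $\ell_\infty$-distance more than $Tn$ from $E$ carry total weight $\exp(-\Omega(n^2))$, and we discard them. The number left is $O(|E|T^2n^4)=O(m^22^{-L/4}n^6)$.

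Every $z\in E$ is among the points left. Since $|z|_\infty\le mn$ and $Tn=o(m)$, we have $g_{m'}(y)=(1+o(1))g_m(z)$ throughout the square of side $T$ around $z$. Thus $\rho(z)=\Omega(n^{-2})g_m(z)$. The spike at $z$ has weight at most $2aHg_m(z)=o(n^{-2})g_m(z)$ in absolute value. Adding it to $\rho(z)/2$ leaves a nonnegative weight. ∎

**Proof of Theorem 7(i).** By (4), $p_F=(1-o(1))g_s+a\,\mathcal S(X_F1_{\mathcal Z})$. Write
$$X_F1_{\mathcal Z}=Y+(X_F-Y)1_E+f.$$
By Lemma 11, $|f|\le2H\tau$ on $\mathcal Z$ and $|f|\le H$ elsewhere. So $\|a\,\mathcal Sf\|_1\le4aH\tau+k^{-\omega(1)}$.

Spend weight $\delta_0$ of $g_s$ on Lemma 12 and weight $1/2$ on Lemma 13. Keep the rest as one component. The result is a nonnegative combination of Gaussians within $L_1$-distance $\tau$ of $p_F$. Its number of components is
$$1+O(Hmn^4)+O(k2^{-L/20}n^6)\le k^{0.62}+O(k/n^4)\le k.$$
Normalizing gives a mixture within total variation distance $\tau\le\varepsilon^2/k^3$ of $p_F$. ∎

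### 3.4 Random tables cannot be learned.

**Proof of Theorem 7(ii).** The strings $u_z$ with $z\in G$ are distinct, by Lemma 10(b,c) and $2^{-L/100}>1/m$. Condition on all other entries of $F$ and on the estimator's random bits. Let $b=(F(u_z))_{z\in G}$.

*Distant values of $b$ give distant vectors $\mu_F$.* For $y\in\mathbb R^{\mathcal Z}$, let $Ky\in\mathbb R^{\mathcal Z_0}$ list the integrals of $\sum_zy(z)(g_\sigma(\cdot-z)-g_s)$ over our squares. Clearly $\|Ky\|_1\le2\|y\|_1$. Each $g_\sigma(\cdot-z)$ puts mass at least $0.999$ on its own square, and $g_s$ puts mass at most $0.17$ on all the squares together. Therefore $\|Ky-y\|_1\le\|y\|_1/5$ when $y$ is supported on $\mathcal Z_0$.

Suppose that $F$ and $F'$ differ exactly at the strings $u_z$ with $z\in J$, where $J\subseteq G$ and $|J|\ge|G|/4$. Then $\mu_F-\mu_{F'}=aK(y_1+y_2)$, where
$$y_1(z)=\pm g_m(z)w_z(u_z)1_J(z),\qquad y_2(z')=g_m(z')\sum_{z\in J\setminus\{z'\}}\pm w_{z'}(u_z).$$
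Lemma 10 gives $\|y_1\|_1=\Omega(2^{-L/100})$ and $\|y_2\|_1\le m^{-3}$. Hence, for large $k$,
$$\|\mu_F-\mu_{F'}\|_1=\Omega(a2^{-L/100})=\Omega(\varepsilon2^{L/900})>10\varepsilon.$$
So for any fixed $\hat\mu$, the values of $b$ with $\|\hat\mu-\mu_F\|_1\le5\varepsilon$ lie in a Hamming ball of radius $|G|/4$. Each bit of $b$ differs from the center of that ball with probability at least $1/3$. By Hoeffding's inequality, the ball has probability at most $\exp(-|G|/72)$.

*The samples carry little information.* Completing the square gives
$$g_m(z)g_\sigma(x-z)=g_s(x)\,g_{m\sigma/s}\big(z-m^2x/s^2\big).$$
Since $m\sigma/s=\Theta(1)$, the last factor sums to $O(1)$ over $z\in\mathbb Z^2$. Thus $|p_F/g_s-1|=O(a)$ everywhere, and $\mathrm{KL}(p_F\|g_s)\le\chi^2(p_F\|g_s)=O(a^2)$. The mutual information between $b$ and $N$ samples is therefore $O(Na^2)$.

By Fact 4, the probability of success is
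$$O\Big(\frac{Na^2+1}{m^2}\Big)=O\big(2^{L/6+L/45-L/5}+m^{-2}\big)=O(2^{-L/90})=o(1).\qquad∎$$

### 3.5 Proof of Theorem 2.

**Theorem 14.** *Fix $\alpha>0$ and a polynomial-time learner for mixtures of $k$ Gaussians in $\mathbb R^2$, with sample size $N(k,\varepsilon)$. There is a $c>0$ such that for all large $k$ and $\varepsilon=k^{-\alpha}$:*

*(a) under Assumption A, $N(k,\varepsilon)>k^{1+c}/\varepsilon^2$;*

*(b) under Assumption B, $N(k,\varepsilon)>k\,2^{(\log k)^c}/\varepsilon^2$.*

*Proof.* Let $L$ be admissible in Theorem 7, and suppose that $N\le k2^{L/6}/\varepsilon^2$. Consider the following test.

> **Algorithm `Test-Table`**
>
> **Input:** oracle access to $F:\{0,1\}^n\to\{0,1\}$.
>
> 1. Read all of $F$. Compute the weights in (4) and the vector $\mu_F$.
> 2. Run the learner on $N$ samples from $p_F$.
> 3. From its output, estimate the vector of probabilities of the squares, to $\ell_1$-error $\varepsilon$ with confidence $0.99$. Call the estimate $\hat\mu$.
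> 4. Accept if steps 2 and 3 finish within their time bounds and $\|\hat\mu-\mu_F\|_1\le5\varepsilon$.

We hard-wire the at most $k^8$ numbers $w_z(u)$ and the required Gaussian weights and integrals. Polynomially many bits of precision suffice for these numbers and for the samples. The test is then a randomized circuit of size at most $2^{Cn}$. Here $C$ depends on $\alpha$ and the learner, but **not on $L$**.

By Theorem 7(ii), a table with independent entries is accepted with probability $o(1)$.

Suppose instead that $F$ has a $(D,L)$-approximator, and let $p$ be the mixture from Theorem 7(i). The laws of $N$ samples from $p_F$ and from $p$ are at distance at most $N\varepsilon^2/k^3=o(1)$. So with probability $0.9-o(1)$, the learner's output satisfies $\|h-p_F\|_1\le3\varepsilon$. The test therefore accepts with probability at least $0.8$.

Fixing the random bits by averaging, we conclude that no $2^{Cn}$-secure function is supported on tables with $(D,L)$-approximators. It remains to choose $L$ so that this contradicts the assumption.

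(a) Apply Assumption A at an input length $n'=O(n)$ with $n'\ge\max(n,(C+1)n/\delta)$, and set all but $n$ inputs to zero. The result is $2^{Cn}$-secure and has circuits of size $W=O(n)$. Take $L=cn$ for a small constant $c$. Proposition 9 gives
$$D'=O\big(n\,c^{2^{-\ell}}\log^4(1/c)\big),$$
with an implied constant independent of $c$. For small $c$, both $D'$ and $L$ are at most $D=\eta n/\log(2/c)$. This is the contradiction. Hence $N>k2^{L/6}/\varepsilon^2\ge k^{1+c}/\varepsilon^2$.

(b) Take $L=n^{2^{-\ell-1}}$ and $W=\lceil n^{1+2^{-\ell}}\rceil$. Proposition 9 gives $D'=O(n^{1-4^{-\ell}/2}\log^4n)\le D$, again a contradiction. Hence $N>k2^{L/6}/\varepsilon^2$, and any $c<2^{-\ell-1}$ works. ∎

## 4 Applications

### 4.1 Polynomial pieces and higher dimensions.

A *degree-$d$ piece* is a density that equals a polynomial of degree at most $d$ on a rectangle, of any orientation, and vanishes outside it. A planar version of Theorem 1 would learn mixtures of $k$ such pieces in polynomial time from $\tilde O(k\cdot\mathrm{poly}(d)/\varepsilon^2)$ samples.

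**Corollary 15.** *The conclusions of Theorem 14 also hold for:*

*(a) mixtures of $k$ degree-$d$ pieces in $\mathbb R^2$, for some $d=O(\log k)$;*

*(b) mixtures of $k$ Gaussians in any fixed dimension at least 2, for learners that output a sampler.*

*Proof.* (a) Let $\delta=\varepsilon^2/k^3$. A standard normal has mass $1-\delta$ on an interval $[-r,r]$ with $r^2=O(\log(1/\delta))$. For even $M$, the polynomial $\sum_{i\le M}(-x^2/2)^i/i!$ is positive. On $[-r,r]$ it differs from $\exp(-x^2/2)$ by at most $(r^2/2)^{M+1}/(M+1)!$, which is below $\delta^2$ for some $M=O(\log(1/\delta))$.

Taking products along the principal axes, every bivariate Gaussian is $O(\delta)$-close to a piece of degree $O(\log k)$. So Theorem 7(i) holds for mixtures of pieces, with distance $O(\delta)$. The proof of Theorem 14 then applies unchanged.

(b) Append independent standard normal coordinates to the samples, and project the hypothesis back to the plane. ∎

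### 4.2 An unconditional bound for low-degree estimators.

An estimator has *degree $r$* if each of its coordinates is a sum of bounded functions, each depending on at most $r$ samples. Failure in mean square at superlogarithmic degree is a common form of evidence for computational hardness [SW22]. We use the loss $|\mathcal Z_0|\,\|\hat\mu-\mu_F\|_2^2$, the mean-square counterpart of $\|\hat\mu-\mu_F\|_1^2$.

**Theorem 16.** *Fix $\alpha>0$ and let $L=n^{1/16}$. For all large $k$, there is a random table $F$ taking $2^{\mathrm{polylog}\,k}$ values with the following properties. Every $p_F$ is within $\varepsilon^2/k^3$ of a mixture of $k$ Gaussians. Every estimator of degree at most $(\log k)^{1.1}$ that uses at most $k2^{L/6}/\varepsilon^2$ samples from $p_F$ has expected loss at least $24\varepsilon^2$.*

Without the degree restriction, $\mathrm{polylog}(k)/\varepsilon^2$ samples give expected loss $\varepsilon^2$ on this family. Indeed, selection among $M$ densities achieves expected squared Hellinger error $O(\log M/N)$ [Bir06]. That error bounds our loss up to a constant, because each square has probability $O(1/|\mathcal Z_0|)$.

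For the proof we need a highly independent function with small circuits. We use Siegel's method of combining random tables along a graph with unique neighbors [Sie04]. The next lemma shows that the graph can be made linear.

**Lemma 17.** *Let $t\ge n$ be a large integer and $b=\lceil4\log t\rceil$. There are $M=O(t\log^2t)$ linear maps $\Gamma_j:\mathbb F_2^n\to\mathbb F_2^b$ with the following property. For every nonempty $A\subseteq\mathbb F_2^n$ with $|A|\le t$, some $\Gamma_j$ takes some value exactly once on $A$.*

**Proof of Theorem 16.** Take $t=\lceil n^{1.1}\rceil$ and
$$F(u)=\bigoplus_{j\le M}f_j(\Gamma_ju),$$
where the $f_j:\mathbb F_2^b\to\{0,1\}$ are independent and uniform. By Lemma 17, the parity of any nonempty set of at most $t$ entries of $F$ is unbiased. So the entries are uniform and $t$-wise independent.

Each such $F$ is computed by a $2^b$-circuit of depth 3, whose layers compute the bits of the $\Gamma_ju$, the table lookups, and the final parity. Its size is $O(t\log^3t)\le n^{9/8}$. As in the proof of Theorem 14(b), $F$ has a $(D,L)$-approximator, so Theorem 7(i) applies.

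Since $p_F$ is affine in $F$, the expected loss of an estimator of degree at most $t/2$, given $F$, is a polynomial of degree at most $t$ in the entries of $F$. Its average is therefore the same as for a uniform table. For a uniform table, Theorem 7(ii) and the Cauchy–Schwarz inequality give expected loss at least $(1-o(1))25\varepsilon^2$. Finally, $t/2\ge(\log k)^{1.1}$. ∎

## References

[ABH+20] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 2020.

[ADLS17] J. Acharya, I. Diakonikolas, J. Li, and L. Schmidt. Sample-optimal density estimation in nearly-linear time. In *SODA*, 2017.

[AW15] J. Alman and R. Williams. Probabilistic polynomials and Hamming nearest neighbors. In *FOCS*, 2015.

[AW17] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

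[BBL+14] A. Banerjee, H. Brenner, G. Leurent, C. Peikert, and A. Rosen. SPRING: Fast pseudorandom functions from rounded ring products. In *FSE*, 2014.

[BIP+18] D. Boneh, Y. Ishai, A. Passelègue, A. Sahai, and D. J. Wu. Exploring crypto dark matter: New simple PRF candidates and their applications. In *TCC*, 2018.

[Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[BPR12] A. Banerjee, C. Peikert, and A. Rosen. Pseudorandom functions and lattices. In *EUROCRYPT*, 2012.

[BRST21] J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. In *STOC*, 2021.

[CDSS14] S. Chan, I. Diakonikolas, R. Servedio, and X. Sun. Efficient density estimation via piecewise polynomial approximation. In *STOC*, 2014.

[CL26] S. Compton and J. Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.

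[CV26] A. Carpentier and N. Verzelen. Low-degree polynomials lower bounds for clustering in small dimension. arXiv:2610.37272, 2026.

[DGR99] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.

[DKS17] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[DLS18] I. Diakonikolas, J. Li, and L. Schmidt. Fast and sample near-optimal algorithms for learning multidimensional histograms. In *COLT*, 2018.

[GV01] S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 2001.

[GVV22] A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. In *FOCS*, 2022.

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

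[RR97] A. Razborov and S. Rudich. Natural proofs. *J. Comput. Syst. Sci.*, 1997.

[Sie04] A. Siegel. On universal classes of extremely random constant-time hash functions. *SIAM J. Comput.*, 2004.

[SW22] T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

## A Omitted proofs

### A.1 Proof of Lemma 5.

Completing the square gives
$$g_r(v-y)\,g_\sigma(x-v)=g_{\sqrt{r^2+\sigma^2}}(x-y)\,g_{r'}(v-v_0),$$
where $r'^2=r^2\sigma^2/(r^2+\sigma^2)\ge\sigma^2/2$ and $v_0$ does not depend on $v$. Integrating against $e(\omega\cdot v)$ yields
$$|\Psi_\omega(x)|=g_{\sqrt{r^2+\sigma^2}}(x-y)\exp(-2\pi^2r'^2|\omega|^2),$$
which proves the norm bound. The identity is the Poisson summation formula in $v$, for each fixed $x$. ∎

### A.2 Proof of Lemma 6.

Rescale so that $r=1$, and partition the support of $\nu$ into $O(M^j)$ unit cubes. By Carathéodory's theorem, the part of $\nu$ in each cube can be replaced by at most $(n+1)^j$ nonnegative atoms in the closed cube, with the same moments up to total degree $n$.

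Center the cube at the origin, so that $|y|\le1$ on it. The density of $N(y,I)$ relative to $N(0,I)$ is $\exp(x\cdot y-|y|^2/2)$. The part of this function that is homogeneous of degree $i$ in $y$ is a Hermite polynomial in $x$, with $L_2(N(0,I))$-norm $|y|^i/\sqrt{i!}$. The terms with $i\le n$ cancel between the two measures. The rest contribute $O(1/\sqrt{n!})$ times the mass of the cube to the $L_1$-error. Summing over the cubes gives error $2^{-\Omega(n\log n)}=k^{-\omega(1)}$. ∎

### A.3 Proof of Lemma 17.

Let $\gamma=1/(3\log t)$, $J=\lceil(2/\gamma)\ln(2t)\rceil$ and $M=6tJ$. Choose the maps independently and uniformly. For a set $A$, let $r(A)$ be the dimension of the span of its pairwise differences. Let $r_j(A)$ be the dimension of the span of those differences that $\Gamma_j$ sends to zero.

*A rank bound.* Fix $A$ with $2\le|A|\le t$, and write $r=r(A)$. A union bound over linearly independent differences gives
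$$\Pr[r_j(A)\ge w]\le(t^22^{-b})^w\le t^{-2w}.$$
So $\mathbb E\,2^{\sum_jr_j(A)}\le(1+4/t^2)^M\le2$, and $\sum_jr_j(A)\ge3tr$ has probability at most $2^{1-3tr}$. Up to translation, there are at most $2^{nr}2^{rt}\le2^{2tr}$ sets of rank $r$ and size at most $t$. Hence we can fix the maps so that
$$\sum_jr_j(A)<3t\,r(A)\qquad\text{whenever }2\le|A|\le t. \tag{5}$$

*Unique values.* Put $\mathrm{def}(A)=|A|-\mathbb E_j|\Gamma_jA|$, where $j$ is uniform in $\{1,\dots,M\}$. A set violating the lemma has $\mathrm{def}(A)\ge|A|/2$, and so
$$\mathrm{def}(A)>\gamma|A|\log|A|.$$
Pass to a minimal nonempty subset with this property, and call it $A$ again. Then $|A|\ge2$. For nonempty $S\subset A$ with $|S|\le|A|/2$, minimality gives
$$\mathbb E_j|\Gamma_jS\cap\Gamma_j(A\setminus S)|=\mathrm{def}(A)-\mathrm{def}(S)-\mathrm{def}(A\setminus S)>\gamma|S|.$$
The intersection has at most $|S|$ elements, so it is nonempty with probability greater than $\gamma$.

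Start with the empty graph on $A$. In each of $J$ rounds, choose a random $j$ and join all pairs with the same image under $\Gamma_j$. If there are $c$ components, at least $c-1$ of them have size at most $|A|/2$, and each of these is joined to another with probability greater than $\gamma$. The count falls by at least half the number of components that are joined to another. So the expectation of $c-1$ shrinks by a factor of at most $1-\gamma/2$ in each round.

After $J$ rounds, the graph is connected with probability at least $1/2$. When it is connected, its edges span all differences of $A$. Taking expectations and using (5),
$$r(A)/2\le J\,\mathbb E_j\,r_j(A)<3tJ\,r(A)/M=r(A)/2,$$
a contradiction. ∎
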